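# Lower Bounds for Green Bin Packing, with and without Migration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the green bin packing problem of Bibbens et al., a unit bin with load $L$ costs $1+\beta(L-G)^+$. For $G\le 1/2$ and $\beta G<1$, their bounds on the optimal asymptotic competitive ratio share one formula, with a constant between $1.540$ and $1.691$. We show that the best constant valid throughout this region lies between $189/113>1.6725$ and $1.68$. The lower bound arises as $(\beta,G)\to(2,1/2)$.

We then allow an arbitrarily large constant number of item moves per arrival. We characterize the optimal ratio for all parameters as the value of a two-round game, and we solve this game whenever $G\le1/2$ or $\beta(1-G)\ge1$. For example, if $\beta(1-G)\ge 1$ and $1<b=\beta G\le2+\sqrt5$, the ratio is exactly $4b^2/(3b^2+1)$. All lower bounds hold for randomized algorithms.

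## 1 Introduction

Online bin packing is a standard model for assigning jobs to servers. Bibbens, Sigrist, Sun, Kamali and Hajiesmaili [5] added a price for heavy use of a server. In their *green bin packing* problem (GBP), the first $G$ units of a bin are free *green* space, and the remaining *black* space costs $\beta$ per unit. They analyze threshold versions of the classic algorithms and prove general lower bounds. They leave open the gaps between these bounds, and they name item migration and convex costs as further directions.

This paper asks how much of those gaps a better algorithm can close. In classic bin packing, the known way to beat Harmonic is to leave some bins lightly loaded in case large items arrive. In GBP, such bins waste green space. Our lower bounds measure the cost of this waste.

### 1.1 Contribution

**Results without migration.** Let $G\le1/2$ and $\beta G<1$. The bounds of [5] in this region have the form
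$$\Phi(r)=\frac{\beta+r(1-\beta G)}{\beta+(1-\beta G)},$$
where $r$ is a ratio from classic bin packing. Their lower bound has $r=248/161$, and their best upper bound has $r\approx1.691$. Classic bin packing has a $1.5783$-competitive algorithm [1], so one might expect $\Phi(1.5783)$ to be achievable.

This fails for every $G\in(1/3,1/2]$ once $\beta G$ is close to $1$. Near $(\beta,G)=(2,1/2)$, the excess $\Phi(1.691)-1$ cannot be reduced by even 3%, whereas the earlier bounds left room for more than 21%. We also give an algorithm that attains $r=1.68$ throughout the region.

*Table 1. The smallest $r$ such that ratio $\Phi(r)$ is achievable for all $G\le1/2$ and $\beta G<1$, without migration.*

| | Lower bound | Upper bound |
|---|---|---|
| Bibbens et al. [5] | $1.5403$ | $1.691$ |
| Theorems 5.1 and 5.2 | $1.6725$ | $1.68$ |

**Results with migration.** Suppose that a constant number of items may be moved after each arrival. For classic bin packing, the optimal ratio is then $\alpha\approx1.3871$ [4, 7, 9]. We characterize the optimal ratio for every nondecreasing bin cost with a positive opening charge (Theorem 4.1). It is at most $\alpha$ if the cost is also continuous and convex (Theorem 4.2). For GBP we obtain explicit formulas whenever $G\le1/2$ or $\beta(1-G)\ge1$ (Theorems 5.4 and 6.1).

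These values are also lower bounds without migration. For $\beta G>1$ and $\beta(1-G)\ge1$, they show that the ratio $2\beta G/(\beta G+1)$ of [5] can be improved by at most a factor $1+O((\beta G-1)^2)$.

*Table 2. Ratios when $\beta(1-G)\ge1$, rounded.*

| $\beta G$ | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|
| Lower bound of [5], no migration | 1.154 | 1.154 | 1.286 | 1.333 |
| Exact ratio with migration (Theorem 6.1) | 1.161 | 1.231 | 1.306 | 1.351 |
| Upper bound of [5], no migration | 1.200 | 1.333 | 1.583 | 1.679 |

### 1.2 Overview of Techniques

**Green space as a minimum load.** As $\beta G\uparrow1$, the algorithm must keep almost every bin filled to about $G$ at all times. For $G=1/2$, it therefore cannot reserve room for items larger than $1/2$. Our adversary threatens to send such items after every phase, which also limits the room reserved for smaller items.

**A two-round game.** Bounded migration lets an algorithm rearrange large items, but it cannot move a significant volume of tiny items ("sand"). The only lasting decision is the distribution of sand over the bins. We show that it suffices to test this distribution against batches of identical items.

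## 2 Related Work

The optimal ratio for classic online bin packing lies between $1.5427$ [2] and $1.5783$ [1]. Martin [14] reports a small improvement to the upper bound. Stronger lower bounds hold for AnyFit algorithms [11], bounded-space algorithms [12] and certain Harmonic-type algorithms [15]. Theorem 5.1 uses the item sizes and the weighted summation of Balogh, Békési and Galambos [3]. Its new ingredients are the minimum-load argument and the extra branches. Theorem 5.2 adapts the item coloring of Refined and Modified Harmonic [12, 15]. Luo and Spieksma [13] study a linear overload cost without a hard capacity, under the absolute ratio.

For bounded migration, the adversary that sends sand and then large items is due to Ivković and Lloyd [10]. Balogh et al. [4] optimized it to obtain $\alpha$. Feldkord et al. [7] and Gupta et al. [9] gave matching algorithms, which also allow departures. We take from them the idea of packing sand to a fixed profile, and from [9] the idea of gluing together the large items of a bin. Our repacking step uses linear grouping [8] and is in the spirit of the robust scheme of Epstein and Levin [6].

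## 3 Model and Preliminaries

Items with sizes in $(0,1]$ arrive one at a time and are placed in bins of capacity $1$. A *cost function* is a nondecreasing map $f:(0,1]\to[1,\infty)$ that gives the cost of a bin from its load. We set $f(0)=0$ and $F=f(1)$. Convexity and continuity refer to positive loads. GBP has $f(L)=1+\beta(L-G)^+$, with $\beta>0$ and $G\in[0,1]$.

An algorithm is $R$-competitive if $\mathbb E[\mathrm{ALG}(\sigma)]\le R\cdot\mathrm{OPT}(\sigma)+O(1)$ for every fixed input $\sigma$. A *$K$-move algorithm* may move up to $K$ items after each arrival. Let $\mathrm{CR}_0$ be the infimum of $R$ over randomized algorithms without moves. Let $\mathrm{CR}_{\rm mig}$ be the infimum over all constants $K$ and all randomized $K$-move algorithms. Then $\mathrm{CR}_0\ge\mathrm{CR}_{\rm mig}$. Every algorithm that we construct is deterministic.

The constant $\alpha\approx1.3871$ is the root in $(1,3/2]$ of $\frac1{\alpha-1}=2+\ln\frac{\alpha}{2(\alpha-1)}$.

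## 4 Our Approach to Migration

A *profile* is a finite measure $\mu$ on $(0,1]$ with $\int\ell\,d\mu=1$. It records how many bins of each level $\ell$ are used per unit of sand. Write $|\mu|$ for its mass and $c(\mu)=\int f\,d\mu$ for its cost.

Let $x,s\ge0$ with $0<x+s\le1$. A *placement* packs one unit of items of size $x$ on top of the sand $s\mu$. Formally, it is a finite measure $y$ on pairs $(\ell,j)\in[0,1]\times\mathbb Z_{\ge0}$ with $\ell+jx\le1$. Its $\ell$-marginal must equal $s\mu$ on $(0,1]$, and it must satisfy $\int j\,dy=1$. Define
$$V_\mu(x,s)=\inf_y\int f(\ell+jx)\,dy,\qquad \mathrm{val}(\mu)=\sup_{x,s}\frac{V_\mu(x,s)}{f(x+s)},\qquad \rho(f)=\inf_\mu\mathrm{val}(\mu).$$
Note that $|\mu|\le c(\mu)=V_\mu(0,1)\le F\,\mathrm{val}(\mu)$.

**Theorem 4.1.** *For every cost function $f$, $\mathrm{CR}_{\rm mig}=\rho(f)$.*

**Theorem 4.2.** *For every continuous convex cost function, and hence for GBP with any $\beta$ and $G$, $\mathrm{CR}_{\rm mig}\le\alpha$.*

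The proofs are in Appendices A and B. The next two lemmas shorten the evaluation of a profile.

**Lemma 4.3.** *The function $V_\mu(x,s)$ is nondecreasing and convex in $s$, and $V_\mu(x,s+t)\le V_\mu(x,s)+t\,c(\mu)$. For every integer $j\ge1$ with $jx\le L\le 1$,*
$$V_\mu(x,L-x)\le\tfrac1jV_\mu(jx,L-jx)+\left(1-\tfrac1j\right)L\,c(\mu).\tag{1}$$

*Proof.* The first three claims follow by removing sand, mixing placements and adding bins of sand, respectively. For (1), scale a placement for $(jx,L-jx)$ by $1/j$ and cut each item into $j$ equal parts. Then add the missing $(1-1/j)L$ units of sand. ∎

A continuous convex $f$ is *normalized* if sizes and costs have been rescaled so that $f(1)=1$ and $f(L)\ge L$ for all $L$. The capacity may then exceed $1$, and profiles have unit volume in the new units. This rescaling preserves $\rho$.

**Lemma 4.4.** *Let $f$ be normalized and $c(\mu)\le R$. Suppose that $V_\mu(x,s)\le Rf(x+s)$ whenever $s<x$ and $x+s\le1$. Then $\mathrm{val}(\mu)\le R$. If $f=1$ on $(0,1]$, it suffices to check the pairs with $s<x$ and $x+s=1$.*

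*Proof.* Let $L=x+s$, and first suppose $L\le1$. The case $x=0$ holds because $Lc(\mu)\le Rf(L)$. For $0<x\le L/2$, apply (1) with $j=\lfloor L/x\rfloor$. If $f=1$ on $(0,1]$, the case $L<1$ follows from the case $L=1$ by monotonicity in $s$.

If $x\le1<L$, then $V_\mu(x,s)\le V_\mu(x,1-x)+(L-1)R\le RL\le Rf(L)$. If $x>1$, convexity gives $f(L)\ge f(x)+s$. Hence $V_\mu(x,s)\le f(x)+sR\le Rf(L)$. ∎

## 5 Green Bin Packing when $\beta G<1$

Throughout this section, $G\le1/2$ and $a=1-\beta G>0$. (If $a=0$, FirstFit already has ratio $1$.) Put
$$\omega(L)=1+\frac{\beta(G-L)^+}{a}.$$
Then $f(L)=\beta L+a\,\omega(L)$. A packing of volume $S$ therefore costs $\beta S+aW$, where $W$ is the sum of $\omega$ over its nonempty bins. Recall that $\Phi(r)=(\beta+ra)/(\beta+a)$.

### 5.1 Summary of results for $\beta G<1$

Define $r(\beta,G)$ by $\mathrm{CR}_0=\Phi(r(\beta,G))$.

**Theorem 5.1.** *(a) As $(\beta,G)\to(2,1/2)$ with $G\le1/2$ and $\beta G<1$, we have $\liminf r(\beta,G)\ge189/113>1.6725$.*

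*(b) For every fixed $G\in(1/3,1/2]$, we have $\liminf_{\beta\uparrow1/G}r(\beta,G)\ge272/169>1.6094$.*

**Theorem 5.2.** *One online algorithm without migration is $\Phi(1.68)$-competitive for all $G\le1/2$ and $\beta G<1$.*

The proofs also apply to classic bin packing. Call an algorithm *half-full* if, on every input, it leaves only $o(\mathrm{OPT})$ bins with load below $1/2$. Harmonic and all AnyFit algorithms are half-full.

**Corollary 5.3.** *The optimal ratio of half-full online algorithms for classic bin packing lies in $[189/113,\,1.68]$.*

With migration, we obtain the exact ratio at every point of the region.

**Theorem 5.4.** *Given $G\le1/2$ and $\beta G<1$, we have $\mathrm{CR}_{\rm mig}=\Phi(r)$, where $r$ is the unique root in $(1,3/2]$ of*
$$\frac1{r-1}=2+\int_{1-1/r}^{1/2}\frac{dh}{h\,\omega(h)}.\tag{2}$$

Thus $r=\alpha$ exactly when $G\le1-1/\alpha\approx0.279$. For larger $G$ the root exceeds $\alpha$, and it tends to $3/2$ as $(\beta,G)\to(2,1/2)$.

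### 5.2 Proofs

#### 5.2.1 Proof of Theorem 5.1

Consider a $\Phi(r)$-competitive algorithm, where we may assume $1\le r\le2$. Suppose that an input can be packed into $N'$ bins, each with load at least $G$. Then the algorithm's packing satisfies
$$\mathbb E[W]\le rN'+O(1).\tag{3}$$
Indeed, $\mathrm{OPT}\le\beta S+aN'$. Since $S\le N'$, we also have $(\Phi(r)-1)(\beta S+aN')\le(r-1)aN'$.

**The input.** Fix $m\ge2$, $D=6\cdot7^m$ and $0<\varepsilon<1/D$. Let $n$ be a large multiple of $D$. The $O(1)$ terms below do not depend on $n$. Each item has a *nominal size*, which is a multiple of $1/D$, and its actual size is $1+\varepsilon$ times as large. A set of items therefore fits in a bin exactly when its nominal size is below $1$.

The phases are $j=m,m-1,\dots,0$. Phase $j\ge1$ has $n$ items of nominal size $7^{-j}$. Phase $0$ has $n$ *medium* items of nominal size $1/3$. A *big* item has nominal size $1/2$. Let $\sigma_j$ be the input up to the end of phase $j$.

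Set $v_0=1/2$ and $v_j=7^{1-j}/6$ for $j\ge1$. A set with one item from each phase of $\sigma_j$ has nominal size in $[2v_j/3,v_j)$, and $1/(2v_j)$ is an integer. This gives two packings in which all loads exceed $1/2$:

- The input $\sigma_j$ fits in $v_jn$ bins.
- The input $\sigma_j$, followed by $2v_jn$ big items, fits in $2v_jn$ bins.

**Bad bins.** Consider the nominal load of a bin at the end of the phase that opens it. In part (a), call the bin *bad* if this load is below $1/2$. In part (b), call it bad if this load is at most $1/3$. All other bins are *good*.

At that moment, a bad bin has actual load at most $G-\eta$ for a constant $\eta>0$. In (a), take $\eta=1/(4D)$ and assume $G\ge1/2-\eta$. In (b), take $\eta=(G-1/3)/2$ and choose $\varepsilon\le3\eta$. The bin thus contributes at least $\beta\eta/a$ to $W$. By (3), $\mathbb E[W]\le n+O(1)$ after every phase. The expected number of bad bins is therefore at most $\xi n+O(1)$, where
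$$\xi=\frac{(m+1)a}{\beta\eta}.$$
For fixed $m$, we have $\xi\to0$ in both limits of the theorem.

Let $N_j$ be the expected number of good bins opened during $\sigma_j$.

**Part (a).** No big item fits in a good bin, and no two big items fit together. Applying (3) to the second packing gives
$$N_j\le2(r-1)v_jn+O(1)\qquad(0\le j\le m).$$

Give an item of phase $j\ge1$ weight $\frac74\,7^{-j}$, and give a medium item weight $\frac12$. Every bin has weight at most $7/4$. We claim that, after $\sigma_0$, a good bin opened in phase $j$ has weight at most $\kappa_j$, where
$$\kappa_0=1,\qquad\kappa_j=\tfrac74(1-7^{-j})\quad(j\ge1).$$

For $j=0$, the bin holds at most two items. Let $j\ge1$. If the bin has no medium item, its nominal load is a multiple of $7^{-j}$ below $1$, and the claim follows. Otherwise it has exactly one medium item, because it is good. Its other items then have total nominal size below $2/3$. For $j=1$ there are at most four of them, so the weight is at most $3/2=\kappa_1$. For $j\ge2$ the weight is below $5/3<\kappa_2$.

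The expected weight in good bins is therefore at most $N_0+\sum_{j=1}^m(\kappa_j-\kappa_{j-1})N_j$. Up to $O(1)$, this is at most
$$(r-1)n\Big(1+\frac16+\frac{49}2\sum_{j\ge2}49^{-j}\Big)=\frac{113}{96}(r-1)n.$$
Comparing with the total weight and letting $n\to\infty$ gives
$$\frac12+\frac7{24}(1-7^{-m})\le\frac{113}{96}(r-1)+\frac74\xi.$$
Let $\xi\to0$ and then $m\to\infty$. In the limit, $r-1\ge76/113$.

**Part (b).** Follow $\sigma_0$ by $n$ big items, and include the bins that they open in $N_0$. By (3), $N_0\le rn+O(1)$ and $N_j\le rv_jn+O(1)$ for $j\ge1$.

Use weight $\frac73\,7^{-j}$ in phase $j\ge1$, weight $\frac12$ for medium items and weight $1$ for big items. Every bin has weight at most $7/3$. Put $\kappa_0=1$ and $\kappa_j=\frac73(1-7^{-j})$ for $j\geq 1$.

A good bin opened by a medium or big item has weight $1$. A good bin opened in phase $j\ge1$ receives at most one medium or big item. If it receives none, its weight is at most $\kappa_j$ as before. If it receives one, its weight is at most $\max\{11/6,2\}=\kappa_1$ for $j=1$, and below $13/6<\kappa_2$ for $j\ge2$. The same summation gives
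$$\frac32+\frac7{18}(1-7^{-m})\le r\Big(1+\frac16+\frac1{144}\Big)+\frac73\xi.$$
In the limit, $r\ge\frac{17}9\cdot\frac{144}{169}=\frac{272}{169}$. ∎

#### 5.2.2 Proof of Theorem 5.2

**The algorithm.** For $1\le i\le599$, class $i$ consists of the sizes in $(\frac1{i+1},\frac1i]$. Items of size at most $1/600$ are *tiny* and are collected in packets, one packet at a time. A packet is given space $1/24$, is treated as an item of class $24$, and is closed once its content exceeds $1/25$.

In this proof, *medium* items are those in $(1/3,3/8]$. Packets and non-tiny items of size at most $5/32$ are *eligible*. Let $p_i=1/4$ for $i\le23$ and $p_i=1/3$ for $i\ge24$. Every $(1/p_i)$-th eligible item of class $i$ is colored red. Items of class $i$ that are neither red nor medium are packed $i$ to a bin, as in Harmonic.

Let $k_6=4$ and $k_i=\lfloor5i/8\rfloor$ for $i\ge7$. Any $k_i$ red items of class $i$ have total size at most $5/8$. Also $2k_i\ge i+1$. This is checked directly for $i\le10$ and follows from $k_i\ge(5i-7)/8$ for $i\ge11$.

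Red and medium items use two kinds of bins:

- A *reserved bin* has room for one medium item and a group of $k_i$ red items of one class $i$.
- A *pair bin* has room for two medium items and a group of $\lfloor i/4\rfloor$ red items of one class $i$.

A red item joins the incomplete group of its class if there is one. Otherwise it starts a group in a pair bin that has no red item. If there is no such bin, it opens a reserved bin.

A medium item enters a reserved bin that has no medium item, if there is one. Otherwise it enters a pair bin that has only one medium item. If there is no such bin, it opens a pair bin.

Only $O(1)$ bins are incomplete Harmonic bins, have an incomplete group or an open packet, or are pair bins with one medium item. We ignore these bins. All others are at least half full.

**Weights.** A reserved bin without a medium item never coexists with a pair bin without a red item, since each is created only when the other is absent. One of two cases therefore holds at the end.

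- *Case A: every reserved bin has a medium item.* Give medium items weight $1/2$, and set $\theta=1/2$.
- *Case B: every pair bin has red items.* Give medium items weight $3/8$, and set $\theta=1$.

Give red items of class $i$ weight $\theta/k_i$, and the remaining non-medium items of class $i$ weight $1/i$. Since $\lfloor i/4\rfloor\ge k_i/4$, every bin has weight at least $1$.

Averaging within each class changes the total weight by $O(1)$. We may therefore give every eligible item of class $i$ the weight
$$w_i=\frac{1-p_i}i+\frac{p_i\theta}{k_i}.$$
We replace the weights of packets by giving each tiny item of size $x$ weight $25w_{24}x$. The number of bins is at most the total weight plus $O(1)$.

The *density* of an item is its weight divided by its size. For eligible items it is at most $d_i=(i+1)w_i$, and tiny items have density $d_{24}>0.68$. The inequalities for $k_i$ give the following bounds.

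- In both cases, $d_6\le21/16$, and $d_i\le\frac34\cdot\frac87+\frac12<1.36$ for $7\le i\le23$.
- For $i\ge24$, we have $d_i\le\frac{25}{36}+\frac{200}{339}\theta$. This is below $0.99$ in Case A and below $1.29$ in Case B.
- In Case A, $d_i\le1+\frac3{4i}$ for all $i\ge7$.

Ineligible items of classes $3$ to $6$ have density at most $4/3$. Thus every item of size at most $1/3$ has density at most $1.36$.

**Every feasible bin has weight at most $1.68$.** If the bin has no item larger than $1/2$, all densities are at most $3/2$. Otherwise that item has weight $1$. It remains to show that a set of total size below $1/2$ has weight at most $0.68$.

If the set has no item larger than $1/3$, its weight is at most $1.36/2$. If it has an item larger than $3/8$, its weight is at most $1/2+1.36/8=0.67$. If it has a medium item and Case B holds, its weight is at most $3/8+1.36/6<0.68$.

Finally, suppose that it has a medium item and Case A holds. The other items have total size below $1/6$, and we must bound their weight by $0.18$. If none exceeds $1/10$, their weight is at most $1.075/6<0.18$. Otherwise the following table applies.

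| Largest other item | Its weight | Remaining space | Density there | Total below |
|---|---|---|---|---|
| $(5/32,1/6)$ | $1/6$ | $<1/96$ | $\le0.99$ | $0.1770$ |
| $(1/7,5/32]$ | $5/32$ | $<1/42$ | $\le0.99$ | $0.1799$ |
| $(1/8,1/7]$ | $31/224$ | $<1/24$ | $\le0.99$ | $0.1797$ |
| $(1/9,1/8]$ | $19/160$ | $<1/18$ | $\le1.05$ | $0.1771$ |
| $(1/10,1/9]$ | $13/120$ | $<1/15$ | $\le1.05$ | $0.1784$ |

**The ratio.** A bin of load $L$ can be filled up with tiny items, whose density exceeds $0.68$. Its weight is therefore at most $1.68-0.68(1-L)=1+0.68L$. All but $O(1)$ of the algorithm's bins have $\omega=1$. Summing over the bins of an optimal packing gives
$$\mathrm{ALG}\le\sum\big(\beta L+a+0.68\,aL\big)+O(1)\le\Phi(1.68)\sum(\beta L+a)+O(1).$$
The second step uses $L\le(\beta L+a)/(\beta+a)$. Since $\beta L+a\le f(L)$, the theorem follows. ∎

#### 5.2.3 Proof of Corollary 5.3

The algorithm above is half-full and uses at most $1.68\,\mathrm{OPT}+O(1)$ bins. For the lower bound, repeat the proof of Theorem 5.1(a) with $W$ equal to the number of bins. Inequality (3) now follows directly from $r$-competitiveness, and the number of bad bins is $o(n)$ by assumption. ∎

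#### 5.2.4 Proof of Theorem 5.4

Let $\phi(h)=h/\omega(h)$, which increases continuously from $0$ to $1$ on $[0,1]$. Let
$$T_r(h)=\min\Big\{r,\ \frac{r-1}{\min\{h,1/2\}}\Big\}.$$
Integration by parts shows that (2) is equivalent to $\int_0^1T_r\,d\phi=1$. This integral is continuous and strictly increasing in $r$. It tends to $0$ as $r\downarrow1$ and is at least $1$ at $r=3/2$. Hence the root exists and is unique. By Theorem 4.1, it remains to compute $\rho$.

**Lower bound.** Let $\mathrm{val}(\mu)=\Phi(r')$, and set $d\nu=\omega\,d\mu$. The pair $(x,s)=(0,1)$ gives $|\nu|\le r'$.

Now take $(x,s)=(1-h,h)$ with $0<h<1/2$. Every item needs its own bin, and no item fits on a level above $h$. Thus $W\ge1+h\,\nu(h,1]$ in every placement, and so $\nu(h,1]\le(r'-1)/h$. By monotonicity, $\nu(h,1]\le T_{r'}(h)$ for all $h$. Therefore
$$1=\int\phi\,d\nu=\int_0^1\nu(h,1]\,d\phi(h)\le\int_0^1T_{r'}\,d\phi,$$
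which gives $r'\ge r$.

**Upper bound.** Define $\nu$ by $\nu(h,1]=T_r(h)$ for $0<h<1$, and let $d\mu=d\nu/\omega$. The same identity shows that $\mu$ is a profile, and $c(\mu)=\beta+ar$.

For $(x,s)=(1-h,h)$ with $h<1/2$, put one item on each bin of level at most $h$. These bins have mass at most $hr<1$. Pack the other items alone. Every bin with an item has load above $G$, so $W=1+hT_r(h)\le r$. Thus $V_\mu(x,1-x)\le\beta+ar$ for $x>1/2$. By (1), this holds for every $x$.

Packing $\lfloor1/x\rfloor$ items per bin gives $V_\mu(x,0)\le\beta x+a$ for $x>0$. Convexity in $s$ now yields
$$V_\mu(x,s)\le\Phi(r)\big(\beta(x+s)+a\big)\le\Phi(r)f(x+s).$$
For $x=0$, the same bound follows from $V_\mu(0,s)=s(\beta+ar)$. ∎

## 6 Green Bin Packing when $\beta G\ge1$

### 6.1 Summary of results for $\beta G\ge1$

**Theorem 6.1.** *Let $b=\beta G>1$ and $\beta(1-G)\ge1$. Put $u=1/b$ and $\delta=(1-u)/2$. For $z\in(0,\delta]$, let $J=\lceil(\delta-z)/u\rceil$ and*
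$$Q(z)=\sum_{j=0}^{J-1}\frac u{z+ju}+\frac{1-z-Ju}\delta.$$
*Then*
$$\mathrm{CR}_{\rm mig}=1+\max_{0<z\le\delta}\frac{1-z}{z+Q(z)}.$$

The maximum exists because $Q$ is continuous and tends to infinity as $z\downarrow0$.

**Corollary 6.2.** *Under the same assumptions, $\mathrm{CR}_{\rm mig}\ge4b^2/(3b^2+1)$, with equality if $b\le2+\sqrt5$.*

In this region, the threshold $\tau=1/\beta$ of [5] achieves ratio $2b/(b+1)$ without migration. This exceeds the bound of Corollary 6.2 by the factor $1+\frac{(b-1)^2}{2b(b+1)}$.

The next result covers some parameters at which the hard capacity matters.

**Proposition 6.3.** *If $1/2<G\le(1+\sqrt5)/4$ and $2\le\beta\le1/(1-G)$, then $\mathrm{CR}_{\rm mig}=4G^2/(4G^2-2G+1)$. At $(\beta,G)=(3/2,2/3)$, we have $\mathrm{CR}_{\rm mig}\ge6/5$.*

*Remark.* Theorems 6.5 and 6.6 of [5] state the upper bound $7/6$ at $(3/2,2/3)$, so they need correction when $G>1/2$. Their proofs assume that filling an optimal bin completely maximizes its weight per cost, which fails here. Also, the first term in Theorem 7.7 of [5] exceeds the upper bound $2b/(b+1)$ near $(2,1/2)$. That term does not affect Table 2. Our proofs use none of these statements.

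### 6.2 Proofs

Divide all sizes by $G$. Then $f(L)=\max\{1,1+b(L-1)\}$ is normalized, and the capacity is $1/G$. For a profile $\mu$, write $M(t)=\mu(0,t]$ and $c=c(\mu)$. Since $f(\ell)-\ell\ge(1-\ell)^+$,
$$c\ge1+\int_0^1M(t)\,dt,\tag{4}$$
with equality if no level exceeds $1$.

#### 6.2.1 Proof of Theorem 6.1

Here the capacity is at least $1+u=2(1-\delta)$. Define
$$\chi_g(\ell)=\min\{1,(1-b(\ell-g))^+\},\qquad H(g)=\int\chi_g\,d\mu=\frac1u\int_g^{g+u}M(t)\,dt.$$

**Lower bound.** Let $R=\mathrm{val}(\mu)$, so that $c\le R$. Consider items of size $x=1-g$ with $0<g\le\delta$. The first item in an empty bin costs $1$. The first item on a level $\ell>0$ adds at least $1-\chi_g(\ell)$, with equality if $\ell\le g+u$. By convexity, every further item adds at least $f(2x)-f(x)=b(1-2g)\ge1$. Hence $R\ge V_\mu(1-g,g)\ge1+g(c-H(g))$, that is,
$$H(g)\ge c-\frac{R-1}g.$$

Fix $z\in(0,\delta]$. Split $[z,1]$ into $J$ intervals of length $u$ and the final interval $[z+Ju,1]$. We have $z+Ju\ge\delta$ and $1\ge\delta+u$. Since $M$ is nondecreasing, its average on the final interval is at least $H(\delta)$. By (4),
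$$c-1\ge u\sum_{j<J}H(z+ju)+(1-z-Ju)H(\delta)\ge(1-z)c-(R-1)Q(z).$$
Thus $zc+(R-1)Q(z)\ge1$. Using $c\le R$ gives $(R-1)(z+Q(z))\ge1-z$.

**Upper bound.** Let $R$ be the claimed value, and put $\psi(g)=R-(R-1)/g$. Since $Q(z)\ge(1-z)/\delta$, we have $R-1<\delta$. Hence $0<\psi(\delta)<2$. For $t>0$, define
$$\widetilde M(t)=\psi(\delta)-u\sum_{j\ge0:\ t+ju<\delta}\psi'(t+ju).$$
The derivative $\psi'$ is positive and decreasing, so $\widetilde M$ is nondecreasing. It is right-continuous, tends to $-\infty$ as $t\downarrow0$, and equals $\psi(\delta)$ for $t\ge\delta$. For $g<\delta$, we have $\widetilde M(g+u)-\widetilde M(g)=u\psi'(g)$. Integrating from $g$ to $\delta$ gives
$$\frac1u\int_g^{g+u}\widetilde M(t)\,dt=\psi(g)\qquad(0<g\le\delta).\tag{5}$$

Let $\mu$ have distribution function $M=\max\{\widetilde M,0\}$ on $(0,1)$. These bins have levels at most $\delta$ and volume at most $\delta\psi(\delta)<1$. Put the remaining volume in bins of level $1$. By (5), $H(g)\ge\psi(g)$ for $g\le\delta$.

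Let $z\in(0,\delta]$ be the point where $\widetilde M$ changes sign. By (4), (5) and the definition of $R$,
$$c=1+\int_z^1\widetilde M(t)\,dt=1+(1-z)R-(R-1)Q(z)\le R.$$

By Lemma 4.4, it remains to show $V_\mu(1-g,g)\le R$ for $0<g<1/2$; the case $g=0$ is trivial. In $g\mu$, the bins below level $1$ have mass $g\psi(\delta)<1$, so there are enough items for all of them.

*Case $g\le\delta$.* Put one item on each bin of level at most $g+u$, and pack the other items alone. All loads are at most $1+u$. The cost is
$$1+g(c-H(g))\le1+g(R-\psi(g))=R.$$

*Case $g>\delta$.* Put one item on each bin below level $1$, at no extra cost. Pack the other items in pairs, at cost $1-b(g-\delta)$ per item. The total cost is at most
$$gR+\big(1-g\psi(\delta)\big)\big(1-b(g-\delta)\big).$$
This expression is convex in $g$. It equals $R$ at $g=\delta$ and is at most $(R+1)/2$ at $g=1/2$. ∎

#### 6.2.2 Proof of Corollary 6.2

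The choice $z=\delta$ gives the lower bound $R=1/(1-\delta+\delta^2)=4b^2/(3b^2+1)$.

Now run the construction above with this $R$. Then $\psi(\delta)=\delta R$ and $\psi'(\delta)=(1-\delta)R/\delta$. The condition $b\le2+\sqrt5$ is equivalent to $\delta^2\le u(1-\delta)$, which implies $\widetilde M\le0$ below $\delta$. Hence $c=1+(1-\delta)\delta R=R$. The rest of the upper bound applies unchanged. ∎

#### 6.2.3 Proof of Proposition 6.3

**Lower bounds.** Now put $\delta=1-1/(2G)$, so that the capacity is $2(1-\delta)$. Let $R=\mathrm{val}(\mu)$ and $0<g<\delta$. No two items of size $1-g$ fit together. One such item fits only on a level $\ell\le1-\delta$. Placing it there saves at most $1-b(\ell-\delta)^+$ compared with a new bin.

Suppose that $\lambda\in(0,1)$ satisfies
$$1-\ell\ge\lambda\big(1-b(\ell-\delta)^+\big)\qquad(0<\ell\le1-\delta).$$
The total saving is then at most $g(c-1)/\lambda$, so $R\ge1+g\big(c-(c-1)/\lambda\big)$. The right side decreases in $c$, and $c\le R$. Letting $g\uparrow\delta$ gives
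$$R-1\ge\frac{\delta}{1-\delta+\delta/\lambda}.$$

It suffices to check the condition on $\lambda$ at $\ell=\delta$ and $\ell=1-\delta$. If $\beta\ge2$, then $b(1-\delta)\ge1$, and $\lambda=1-\delta$ is valid. This gives $R\ge1/(1-\delta+\delta^2)=4G^2/(4G^2-2G+1)$. At $(3/2,2/3)$ we have $b=1$ and $\delta=1/4$. There $\lambda=1/2$ is valid and gives $R\ge6/5$.

**Upper bound.** Use the profile of Corollary 6.2 for the price $1/(1-G)$. The corollary applies because $G/(1-G)\le2+\sqrt5$, and its value is the claimed one. Lowering the price to $\beta$ increases neither $c(\mu)$ nor $V_\mu(x,1-x)$. Lemma 4.4 completes the proof. ∎

## 7 Concluding Remarks and Future Directions

Without migration, the constant $1.691$ of [5] can be improved uniformly over $G\le1/2$ and $\beta G<1$, but by less than $0.02$. We have not determined the exact constant within $[189/113,1.68]$. We also have not determined $\mathrm{CR}_0$ pointwise, a question that includes classic online bin packing as $\beta\to0$.

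With migration, Theorem 4.1 covers all parameters. When $G>1/2$ and $\beta(1-G)<1$, however, our only explicit formula is that of Proposition 6.3. Our constant $K$ is also very large, and we do not allow departures. It would be useful to obtain the same ratios within $\varepsilon$ using $\mathrm{poly}(1/\varepsilon)$ moves per update.

## A Proof of Theorem 4.1

Fix $\varepsilon\in(0,1/2]$.

### A.1 Lower bound

Consider an $R$-competitive $K$-move algorithm. Choose a large integer $n$. Then choose $\eta>0$ such that $1/\eta$ is an integer and $\eta(K+1)\lceil n/\varepsilon\rceil\le\varepsilon$. Present $n/\eta$ grains of sand, each of size $\eta$. Let $\mu$ be the expected counting measure of the resulting bin levels, divided by $n$. It is a profile, and $|\mu|\le RF+1$ for large $n$.

Obtain a profile $\mu'$ by replacing every level $\ell$ by $(\ell-\varepsilon)^+$ and discarding empty bins. Restore the lost volume with full bins, whose mass is at most $\varepsilon|\mu|$.

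Take any pair $(x,s)$ with $s\ge\varepsilon$. Continue the input with $m=\lceil n/s\rceil$ items of size $x$, or with no items if $x=0$. Put each item with up to $\lfloor s/\eta\rfloor$ grains, and put the leftover sand in one bin. This shows $\mathrm{OPT}\le mf(x+s)+F$, and the same packing without the items covers $x=0$.

During the continuation, the algorithm moves at most $Km\eta\le\varepsilon$ units of sand. A bin that had level $\ell$ therefore keeps at least $(\ell-\varepsilon)^+$ of it. Trim the sand in each such bin to exactly this amount, and remove all sand from newer bins.

Now take expectations, scale by $s/n$, discard surplus items and add the full bins of $s\mu'$ that restore the volume. The result is a placement for $\mu'$. Hence
$$V_{\mu'}(x,s)\le Rf(x+s)+O(\varepsilon+1/n),$$
uniformly in $x$ and $s$. For $s<\varepsilon$, the same bound follows from $V_{\mu'}(x,s)\le f(x)+\varepsilon c(\mu')$.

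Since $f(x+s)\ge1$, we obtain $\rho\le R+O(\varepsilon+1/n)$. Let $n\to\infty$ and $\varepsilon\to0$.

### A.2 Upper bound

Choose a finitely supported profile $\mu$ with $\mathrm{val}(\mu)\le\rho+\varepsilon$. To see that one exists, round the levels of a nearly optimal profile down to multiples of a small $\zeta>0$. Restore the volume with full bins. This raises the value by at most $\zeta F|\mu|$.

Let the levels be $\ell_1,\dots,\ell_q$, with masses $\mu_1,\dots,\mu_q$. Choose $0<\eta\le\min_i\ell_i$ with $\eta|\mu|\le\varepsilon/2$. Items of size at most $\eta$ are *small*, and all others are *large*.

**Bundles.** Small items are packed by NextFit into *bundles*. A bundle of type $i$ has capacity $\ell_i$ and is always counted as having size $\ell_i$. Let $n_i$ be the current number of bundles of type $i$. Each new bundle gets a type that minimizes $n_i/\mu_i$.

With $t=\min_i n_i/\mu_i$, this rule gives $n_i\le\mu_it+1$. The volume $S$ of small items satisfies
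$$S+1\ge\sum_in_i(\ell_i-\eta)\ge t(1-\varepsilon/2).$$
Hence
$$n_i\le(1+\varepsilon)\mu_iS+O(1).\tag{6}$$

A *piece* is a bundle or a large item. A *configuration* consists of at most one bundle and a multiset of large items, with total size at most $1$. It has at most $d=\lceil1/\eta\rceil$ large items. A packing of the pieces is *legal* if all its bins are configurations. A *fractional packing* assigns nonnegative weights to configurations so that each large item is covered at least once and each bundle type $i$ at least $n_i$ times.

**A cheap fractional packing.** Consider a bin of an optimal solution whose large and small items have volumes $x$ and $s$. Take an optimal placement for $(x,s)$. Read each pair $(\ell,j)$ as a bundle of size $\ell$, absent if $\ell=0$, together with $j$ copies of the bin's set of large items.

Summing over the optimal bins covers each large item once and each bundle type $i$ exactly $\mu_iS$ times. Pack any further bundles alone. By (6) and $S\le\mathrm{OPT}$, the resulting fractional packing costs at most
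$$Z=\big(\rho+\varepsilon+\varepsilon F|\mu|\big)\,\mathrm{OPT}+C,$$
where $C$ is independent of the input. The bound $Z$ never decreases as items arrive.

**Lemma A.1.** *There is a constant $k$ with the following property. Let $P$ be a legal packing with $N\ge k$ bins, and suppose that $Z\le\mathrm{cost}(P)-\varepsilon N$. Then some set of at most $k$ bins of $P$ can be repacked legally with a saving of at least $F$.*

*Proof.* Sort the large items by nonincreasing size. Split them into $g=\lceil2Fd/\varepsilon\rceil$ consecutive groups whose cardinalities are nonincreasing and differ by at most one. The *pattern* of a configuration records its bundle type and its number of items from each group. There are at most $p=(q+1)(d+1)^g$ patterns. Put $k=\lceil4F(p+1)/\varepsilon\rceil$ and $\lambda=k/N$.

For each pattern $\pi$ that occurs $m_\pi$ times in $P$, select its $\lfloor\lambda m_\pi\rfloor$ most expensive bins. At most $k$ bins are selected, and they cost at least $\lambda\,\mathrm{cost}(P)-pF$. They contain at most a $\lambda$ fraction of each group and of each bundle type.

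For each pattern with total weight $z_\pi$ in the fractional packing, take $\lceil\lambda z_\pi\rceil$ copies of its cheapest configuration. These copies cost at most $\lambda Z+pF$. Regard their pieces as slots. There are enough slots for all selected bundles. The selected items of group $i+1$ fit in the slots of group $i$, and there are enough of those slots too.

At most $kd/g+1$ selected items belong to the first group. Packing them alone costs at most $\varepsilon k/2+F$. The saving is therefore at least $\varepsilon k/2-2pF-F\ge F$. ∎

**The algorithm.** Put each new piece in a new bin. Then, if some set of at most $k$ bins can be repacked legally with a saving of at least $F$, perform one such repacking. Each bin holds at most one bundle, so the bundles can stay in place. Only large items move, and at most $K=kd$ of them.

We claim that $\mathrm{cost}(P)\le Z/(1-\varepsilon)+kF$ after every step. An arrival creates at most one piece and so adds at most $F$ to the cost. If this breaks the bound, then $N\ge k$ and
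$$Z\le(1-\varepsilon)\,\mathrm{cost}(P)\le\mathrm{cost}(P)-\varepsilon N.$$
By Lemma A.1, the algorithm then performs a repacking, which restores the bound.

The actual cost is at most $\mathrm{cost}(P)$, because bundles are counted at full capacity. Since $|\mu|\le F(\rho+1)$, the ratio is $\rho+O(\varepsilon)$. ∎

## B Proof of Theorem 4.2

Normalize $f$ and write $A=\alpha-1$. Use the classic profile, given by
$$\mu(h,1]=T(h)=\min\Big\{\alpha,\ \frac{A}{\min\{h,1/2\}}\Big\}\qquad(0<h<1).$$
It has mass $2A$ at level $1$ and mass $2-\alpha$ at levels up to $1/2$. Its volume is $1$ by the definition of $\alpha$. Every bin of load at most $1$ costs at most $1$, so $c(\mu)\le\alpha$.

By Lemma 4.4, it suffices to consider $s<x$ and $L=x+s\le1$. The case $s=0$ is trivial. Let $\varphi=f(L)\in[L,1]$. We show $V_\mu(x,s)\le\alpha\varphi$.

*Case $x\le1/3$.* Pack $\lfloor1/x\rfloor$ items per new bin. The cost is at most $4x/3+\alpha s\le\alpha L$.

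*Case $1/3<x\le1/2$.* If $s\le Ax$, pack the items alone. The cost is at most $\varphi+\alpha s\le\varphi+AL\le\alpha\varphi$.

If $s>Ax$, put one item on every bin of level at most $1/2$, and pair the rest. The cost is at most $\alpha s+\frac12(1-(2-\alpha)s)$. This is at most $\alpha L$, because
$$2\alpha x+(2-\alpha)s>\tfrac13\big(2\alpha+(2-\alpha)A\big)>1.003.$$

*Case $x>1/2$.* Let $h=1-x\geq s$. Put one item on every bin of level at most $h$, and pack the rest alone. The bins used have total mass $1+sT(h)$. Those with load above $L$ have mass at most $s(T(s)-T(h)+2A)$. The cost is therefore at most
$$\varphi+(2\varphi-1)\,sT(h)+(1-\varphi)\big(sT(s)+2As\big).$$
Now use $T(h)\le A/h$, $sT(s)\le A$ and $s/h=1-(1-L)/h$. The cost is at most
$$\varphi+A\Big(\varphi-(2\varphi-1)\frac{1-L}h+2s(1-\varphi)\Big).$$
Since $2\varphi-1\ge2s$ and $(1-L)/h\ge1-\varphi$, this is at most $\alpha\varphi$.

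Thus $\rho(f)\le\alpha$, and Theorem 4.1 completes the proof. ∎
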